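# Discrete-Time Neural Network With the Optimal Convergence Factor for Constrained Linear L₁ Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xia, Sun, and Zheng gave a fixed-step neural network that converges globally on linearly constrained L₁ estimation problems. This paper finds the best asymptotic convergence factor that a fixed-weight network can have, and gives a network that attains it. Let $K$ stack the model and constraint matrices. The proposed network uses one product with $K$ and one with $K^T$ per step, a step length $h$ with $h\|K\|_2\le1$, and one constant gain. It converges globally on every feasible problem, degenerate or not. Let $\mu\in(0,1)$ be a lower bound on the positive singular values of a submatrix of $hK$ determined by the solution set. With the gain matched to $\mu$, the error is $O(k^3\rho_*^k)$, where $\rho_*=\sqrt{(1-\mu)/(1+\mu)}$. A gain-switching rule attains the same factor without knowing $\mu$. For $\|K\|_2\le1$ and $h=1$, no network with fixed scalar weights, the same activation functions, and the same products per step has a smaller worst-case factor for the primal–dual pair. The upper bounds are asymptotic: their constants depend on the problem and the initial state.**

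***Index Terms*—Convergence factor, degeneracy, discrete-time neural network, global convergence, linear L₁ estimation, lower bound.**

## I. Introduction

Least absolute deviation (L₁) fitting is a standard protection against outliers and heavy-tailed noise. In signal and image processing the resulting problems are large and constrained, and they often have many solutions. This favors methods that need only matrix–vector products and projections onto intervals.

Such methods fall into three types. The first is the recurrent neural network. Continuous-time models were given in [2], [3]. Xia, Sun, and Zheng [1] gave a discrete-time model, and their main theorem states its global convergence for step lengths $0<h<1/2$. That model is a projection and contraction method [4], so it converges linearly [5]. Later variants allow large steps [6].

The second type is the primal–dual hybrid gradient (PDHG) method [7]. Its local rate is described by singular values under a nondegeneracy condition [8], and by an error-bound constant without that condition [9]. For these two types, the exponent of the linear rate is quadratic in the relevant small constant.

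The third type uses restarts. If $\eta$ is an error-bound constant, restarted PDHG has an exponent of order $\eta$, and this order is optimal [10]. The best constant we know of is that of the restarted reflected Halpern method [11], whose guaranteed exponent is $\eta/e$ per step. The bounds of [12] use a different condition measure and are not comparable with ours.

For unconstrained bilinear problems, Chebyshev acceleration gives the exact optimal factor [13], [14], but those analyses do not cover projections. For minimization under quadratic growth, constant momentum can replace restarts [15]. This leaves the question whether a fixed-weight network can keep the exact Chebyshev factor on constrained and degenerate problems while converging globally.

This paper shows that it can.

1. The proposed network converges globally on every feasible problem, with half the products per step of [1]. Under the normalization of [1], it admits every $h\le1/\sqrt3$. With a matched gain its factor is $\rho_*$. Neither uniqueness nor strict complementarity is assumed (Theorem 1).
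2. Switching the gain gives the same factor without knowledge of $\mu$ (Theorem 2).
3. The factor $\rho_*$ is optimal in the worst case among fixed-weight networks, in the model of Section IV (Theorem 3).

For the best admissible $\mu$, the exponent $-\log\rho_*$ is more than $e$ times the exponent guaranteed in [11], and the ratio is unbounded (Remark 2 and Example 1). We do not estimate the length of the initial transient.

Section II states the problem and the network. Section III proves convergence, and Section IV proves the lower bounds. Section V treats an image restoration model, and Section VI concludes.

## II. Linear L₁ Estimation Problem and Algorithm

### A. Problem and Existing Algorithms

The problem is

$$\min\ \|Dx-d\|_1\quad\text{s.t.}\quad Bx=b,\quad Ax\le p,\quad x\in X,\tag{1}$$

where $X\subset R^n$ is a box, that is, a product of nonempty closed intervals, possibly unbounded. We assume throughout that (1) is feasible.

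Let $Y$ be the box with a factor $[-1,1]$ for each row of $D$, a factor $R$ for each row of $B$, and a factor $[0,\infty)$ for each row of $A$. Put $u=(x,y)$, $\Omega=X\times Y$, and

$$K=\begin{pmatrix}D\\B\\A\end{pmatrix},\quad f=\begin{pmatrix}d\\b\\p\end{pmatrix},\quad M=\begin{pmatrix}0&K^T\\-K&0\end{pmatrix},\quad F(u)=Mu+\begin{pmatrix}0\\f\end{pmatrix}.\tag{2}$$

Write $P_\Omega$ for the projection onto $\Omega$ and $\mathcal N_\Omega$ for its normal cone. The set of equilibria is

$$S=\{u\in\Omega:-F(u)\in\mathcal N_\Omega(u)\}.$$

By linear programming duality, $S$ is nonempty and its $x$-components are exactly the optimal solutions of (1).

In [1], each of the three blocks of data is divided by the norm of its matrix, which gives $\|K\|_2\le\sqrt3$. The network of [1] is then

$$u_{k+1}=u_k+h(I+M^T)\big(P_\Omega(u_k-F(u_k))-u_k\big).\tag{3}$$

A step costs four products. No choice of step lengths makes (3) fast. On a decoupled constraint $sx_i=0$ with $x_i$ unrestricted, one step multiplies the squared error of $x_i$ and its multiplier by

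$$(1-hs^2)^2+h^2s^2\ge1/(1+s^2).$$

Call a coordinate $i$ of $u$ *free* if some equilibrium has $u_i$ in the interior of its interval $\Omega_i$. Let $K_{\mathcal F}$ be the submatrix of $K$ whose columns are the free coordinates of $x$ and whose rows are the free coordinates of $y$. For an unconstrained fit with a unique nondegenerate solution, it consists of the $n$ rows of $D$ that are fitted exactly. Throughout, $\mu\in(0,1)$ is any number such that

$$hK_{\mathcal F}\ \text{has no singular value in }(0,\mu).\tag{4}$$

Such a number always exists.

### B. Proposed Discrete-Time Neural Network

Let $h>0$ and $h\|K\|_2\le1$. Define $\Phi(u)=(\bar x,\bar y)$ by the PDHG step

$$\bar x=P_X(x-hK^Ty),\qquad \bar y=P_Y\big(y+h(K(2\bar x-x)-f)\big),\tag{5}$$

and put $G(u)=u-\Phi(u)$. The network has state $(c_k,w_k)$, output $v_k$, and gain $q_k\in(0,1)$:

$$u_k=c_k+w_k,\qquad v_k=\Phi(u_k),\qquad g_k=u_k-v_k,\tag{6a}$$
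$$c_{k+1}=c_k-g_k,\qquad w_{k+1}=q_k(w_k-g_k).\tag{6b}$$

Its activation functions are those of (3), and a step costs two products. For a constant gain $q$, eliminating $c$ and $w$ gives

$$u_{k+1}=v_k+q(v_k-v_{k-1})-q(v_{k-1}-u_{k-1}).\tag{7}$$

With $\beta=(1-q)/(1+q)$, define

$$\rho(q,\mu)=\begin{cases}\sqrt q,&\beta\le\mu,\\[4pt] \dfrac{\sqrt{1-\mu^2}+\sqrt{\beta^2-\mu^2}}{1+\beta},&\beta\ge\mu.\end{cases}\tag{8}$$

This function is continuous, nonincreasing in $\mu$, and takes values in $[\sqrt q,1)$. At $q=(1-\mu)/(1+\mu)$ it equals $\rho_*=\sqrt{(1-\mu)/(1+\mu)}$.

We use the positive semidefinite matrix

$$H=\begin{pmatrix}I&-hK^T\\-hK&I\end{pmatrix},\qquad\langle u,u'\rangle=u^THu',\qquad\|u\|=\langle u,u\rangle^{1/2}.\tag{9}$$

When $\mu$ is unknown, the gain can be chosen from the observable quantity $E_k=\|w_k\|+\|g_k\|$.

*Switching rule:* Fix a sequence of candidate gains that is dense in $(0,1)$, such as $\frac12,\frac14,\frac34,\frac18,\dots$. Stage $j=2,3,\dots$ consists of $j^2$ runs. Each run has $j$ steps and a constant gain.

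1. At the start of stage $j$, give each of the first $j$ candidates the score $0$.
2. In each run, use one of these candidates with the least score.
3. After a run that began at step $k$, replace that candidate's score by the larger of its old score and $E_{k+j}/E_k$.

If $E_k=0$, then $v_k\in S$ by Lemma 1 below, and the rule stops. Computing $E_k$ costs two extra products per run.

*Remark 1:* Recursion (7) is Kim's accelerated proximal point method [16] with the coefficient $k/(k+2)$ replaced by a constant. We claim neither the form of the recursion nor its bare convergence as new. On linear problems it leads to the characteristic equation of stationary Chebyshev acceleration, whose parameters are classically tuned from the observed decay [17]. The contributions here are the exact factor in the presence of projections and degeneracy, its attainment without tuning, and its optimality.

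## III. Global Convergence of the Proposed Algorithm

When $h\|K\|_2=1$, (9) is only a seminorm. We therefore regard $c_k,w_k,u_k,g_k$ as elements of the Euclidean space $\mathcal H$ obtained by factoring out $\ker H$. Outputs remain ordinary vectors. The letter $C$ denotes constants that may change from line to line.

We need five lemmas. The first two hold for arbitrary boxes $X,Y$ and arbitrary $f$, provided that $S\ne\emptyset$. Lemma 1 is the known proximal form of PDHG [18], [19].

*Lemma 1:* Let $v=\Phi(u)$, and let $\nu$ be the vector of arguments of the projections in (5) minus $v$. Then

$$HG(u)=hF(v)+\nu,\qquad\nu\in\mathcal N_\Omega(v),\tag{10}$$

and (10) determines $v$. Moreover:

(a) $\|\Phi(u)-\Phi(u')\|_2\le C\|u-u'\|$.

(b) If $u\in S$, then $\Phi(u)=u$. If $\|G(u)\|=0$, then $\Phi(u)\in S$.

(c) $\langle G(u),\Phi(u)-\tilde u\rangle\ge0$ for all $\tilde u\in S$.

*Proof:* The two block rows of (10) are the optimality conditions of the two projections in (5). This gives (10), its converse, and (b). The map (5) is a Lipschitz function of $Hu=(x-hK^Ty,\ y-hKx)$, which gives (a). For (c), we have $\nu^T(v-\tilde u)\ge0$. Since $M$ is skew-symmetric, we also have $F(v)^T(v-\tilde u)=F(\tilde u)^T(v-\tilde u)\ge0$. ∎

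*Lemma 2:* Suppose that some $q$ satisfies $q_k=q_{k+1}=q$ for infinitely many $k$. Put $V_k(\tilde u)=\|c_k-\tilde u\|^2+\|w_k\|^2$.

(a) $V_k(\tilde u)$ is nonincreasing for each $\tilde u\in S$.

(b) There is $u^*\in S$ such that $\Delta_k:=V_k(u^*)^{1/2}\to0$ and $\|v_k-u^*\|_2\le C\Delta_k$.

(c) $E_k\le3\Delta_k$ for all $k$, and $\Delta_k\le CE_k$ for large $k$.

(d) If the gain is constant, then $\limsup\Delta_k^{1/k}<1$.

*Proof:* Expanding the squares gives

$$\|c_k-g_k-\tilde u\|^2+\|w_k-g_k\|^2=V_k(\tilde u)-2\langle g_k,v_k-\tilde u\rangle.$$

By Lemma 1(c),

$$V_{k+1}(\tilde u)\le V_k(\tilde u)-(1-q_k^2)\|w_k-g_k\|^2.\tag{11}$$

This proves (a). By Lemma 1(a), the sequence $v_k$ is bounded.

Whenever $q_k=q_{k+1}=q$, we have $E_{k+1}\le2\|w_k-g_k\|+\|w_{k+1}-g_{k+1}\|$. Hence (11) gives

$$E_{k+1}^2\le\frac5{1-q^2}\big(V_k(\tilde u)-V_{k+2}(\tilde u)\big).\tag{12}$$

So there is a subsequence along which $E_k\to0$ and $v_k$ tends to some $u^*$. The graph of $\mathcal N_\Omega$ is closed, so (10) gives $u^*\in S$. Since $c_k=v_k+g_k-w_k$, we have $V_k(u^*)\to0$ along the subsequence, and hence along the whole sequence by (a). Lemma 1(a) completes the proof of (b).

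Lemma 1(c) gives $\|g_k\|\le\|u_k-u^*\|$, so $E_k\le3\Delta_k$. For the converse we use Robinson's theorem [20]: if a piecewise affine map $G$ has a zero, then $\operatorname{dist}(u,G^{-1}(0))\le C\|G(u)\|$ whenever $\|G(u)\|$ is small enough. By Lemma 1(b), the zero set of $G$ in $\mathcal H$ is the image of $S$. So for large $k$ there is $\tilde u\in S$ with $V_k(\tilde u)^{1/2}\le CE_k$. By (a), $\|u^*-\tilde u\|\le V_k(\tilde u)^{1/2}$. Thus $\Delta_k\le2V_k(\tilde u)^{1/2}\le CE_k$, which proves (c).

For a constant gain, (c) and (12) give $\Delta_{k+2}^2\le\Delta_{k+1}^2\le C(\Delta_k^2-\Delta_{k+2}^2)$ for large $k$. This proves (d). ∎

Now fix $u^*\in S$ and define two further boxes.

- The $i$th factor of $\Omega^0$ is $\{0\}$ if $F_i(u^*)\ne0$. Otherwise it is the tangent cone of $\Omega_i$ at $u_i^*$.
- The $i$th factor of $\Omega^1$ is $R$ if $i$ is free, and $\{0\}$ otherwise.

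Let $\Phi_0,G_0$ and $\Phi_1,G_1$ be the maps obtained from (5) with these boxes and $f=0$. Then $\Phi_0$ is positively homogeneous and $\Phi_1$ is linear. We call (6) with $\Phi_0$ the *tangent network*.

A coordinate is *degenerate* if $\Omega_i^0$ is a half-line. Let $\psi(u)$ be the sum, over the degenerate coordinates, of the absolute values of the projection arguments in $\Phi_0(u)$.

*Lemma 3:*

(a) $\Phi(u^*+u)=u^*+\Phi_0(u)$ when $\|u\|$ is small.

(b) $\|\Phi_0(u)-\Phi_1(u)\|\le C\psi(u)$ for all $u$.

(c) Let $\alpha_j\ge0$ and $\sum\alpha_j\|u_j\|<\infty$. Let $\hat v,\hat g,\hat\psi$ be the sums of $\Phi_0(u_j),G_0(u_j),\psi(u_j)$ with weights $\alpha_j$. Then

$$\langle\hat g,\hat v\rangle\le0,\qquad\hat\psi\le C(\|\hat g\|+\|\hat v\|).$$

*Proof:* For small $t$, the projection of $u_i^*-hF_i(u^*)+t$ onto $\Omega_i$ equals $u_i^*$ plus the projection of $t$ onto $\Omega_i^0$. Applying this to the two lines of (5) gives (a).

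For (b), we first show that $\Omega_i^0=\Omega_i^1$ unless $i$ is degenerate. This is clear if $\Omega_i^0=R$ or if $\Omega_i$ is a point. The remaining case is $F_i(u^*)\ne0$.

For $\tilde u\in S$, the numbers $F(u^*)^T(\tilde u-u^*)$ and $F(\tilde u)^T(u^*-\tilde u)$ are nonnegative and sum to zero, so both vanish. Every coordinate term of the first is nonnegative, so every term vanishes. Hence $\tilde u_i=u_i^*$, which is an endpoint of $\Omega_i$, and $i$ is not free.

At a degenerate coordinate, the two projections of an argument $t$ differ by at most $|t|$. So the $x$-parts of $\Phi_0(u)$ and $\Phi_1(u)$ differ by at most $\psi(u)$. The arguments of the $y$-projections then differ by at most $2\psi(u)$, and (b) follows.

For (c), sum (10) to get $H\hat g=hM\hat v+\hat\nu$. Here $\hat v$ lies in the cone $\Omega^0$ and $\hat\nu$ lies in its polar cone. Hence $\hat\nu_i\hat v_i\le0$ for every $i$, and

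$$\langle\hat g,\hat v\rangle=\hat\nu^T\hat v\le0.$$

If $\Omega_i^0=\pm[0,\infty)$, the absolute value of the $i$th argument is $\pm(v_i-\nu_i)$, with the same sign. This expression is linear in $(v,\nu)$, so

$$\hat\psi\le C(\|\hat v\|_2+\|\hat\nu\|_2)\le C(\|\hat v\|_2+\|\hat g\|).$$

It remains to bound the Euclidean norm of $\hat v=(\hat x,\hat y)$. The $y$-block of the summed relation reads $\hat\nu_y=\hat y+(H(\hat g-\hat v))_y$. Since $\hat\nu_y^T\hat y\le0$, we get $\|\hat y\|_2\le\|H(\hat g-\hat v)\|_2$. Finally, $\hat x=(H\hat v)_x+hK^T\hat y$. ∎

*Lemma 4:* Let $Q$ be the linear map on $\mathcal H^2$ given by one step of (6) with $\Phi_1$ and gain $q$. Put $\rho=\rho(q,\mu)$. There is an orthogonal invariant splitting $\mathcal H^2=\mathcal E_0\oplus\mathcal E_1$ such that $Q=I$ on $\mathcal E_0$ and $\|Q^j\|\le\rho^j+j\rho^{j-1}$ on $\mathcal E_1$.

*Proof:* Since $\Omega^1$ is a subspace, (10) gives $\langle G_1u,\Phi_1u\rangle=0$. So $2\Phi_1-I$ is an isometry of $\mathcal H$. After complexification, $\Phi_1$ has an orthonormal eigenbasis with eigenvalues $\lambda=e^{i\theta}\cos\theta$, where $|\theta|\le\pi/2$.

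Suppose that $\lambda\notin\{0,1\}$. Let $u$ be an eigenvector, and let $(x,y)$ be the free coordinates of $\Phi_1u\ne0$. Its other coordinates vanish. With $W=hK_{\mathcal F}$, the free rows of (10) give

$$(1-\lambda)x=W^Ty,\qquad(1-\lambda)y=(1-2\lambda)Wx.\tag{13}$$

Thus $x\ne0$ and

$$W^TWx=\frac{(1-\lambda)^2}{1-2\lambda}\,x=\sin^2\theta\;x.$$

By (4), every eigenvalue has either $\theta=0$ or $|\sin\theta|\ge\mu$. The case $\lambda=0$ has $|\sin\theta|=1$.

On the pair of coordinates $(c,w)$ belonging to one eigenvector, $Q$ acts as

$$e^{i\theta}\begin{pmatrix}1&0\\0&q\end{pmatrix}\begin{pmatrix}\cos\theta&i\sin\theta\\i\sin\theta&\cos\theta\end{pmatrix}.$$

This matrix has norm at most one. Its eigenvalues are $e^{i\theta}\zeta$, where

$$\zeta^2-(1+q)\cos\theta\,\zeta+q=0.$$

For $\theta\ne0$, its spectral radius is therefore given by (8) with $|\sin\theta|$ in place of $\mu$, and is at most $\rho$. Its Schur form has an off-diagonal entry of modulus at most one, which gives the bound on powers.

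For $\theta=0$, the matrix is $\operatorname{diag}(1,q)$, and $q\le\rho$. Take $\mathcal E_0=\ker G_1\times\{0\}$. ∎

At a degenerate limit the network need not become linear. The next lemma shows that the linear factor holds nevertheless. The main point is that, by Lemma 3(c), exponentially weighted sums control the nonlinear terms. The passage from such sums to a rate is Datko's argument [21].

*Lemma 5:* Let $\xi_k=(c_k,w_k)$ be a trajectory of the tangent network with constant gain $q$, and suppose that $\Delta_k=\|\xi_k\|\to0$. Then

$$\Delta_k\le C(k+1)^3\rho^k\Delta_0,$$

where $\rho=\rho(q,\mu)$ and $C$ does not depend on the trajectory.

*Proof:* Put $\rho_\infty=\limsup\Delta_k^{1/k}$. By Lemma 2(d), $\rho_\infty<1$. Take $R$ with $\max(\rho,\rho_\infty)<R<1$, and let a hat denote the sum over $j\ge0$ with weights $R^{-j}$. All these sums converge. The constants $C$ below depend neither on $R$ nor on the trajectory.

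Summing (6b) gives

$$\hat c=\frac{\hat g-Rc_0}{1-R},\qquad\hat w=\frac{Rw_0-q\hat g}{R-q}.$$

Therefore $\hat v=\hat c+\hat w-\hat g=\kappa\hat g+\chi$, where

$$\kappa=\frac{R^2-q}{(1-R)(R-q)},\qquad\chi=\frac{Rw_0}{R-q}-\frac{Rc_0}{1-R}.$$

Since $R>\rho\ge\sqrt q$, we have $\kappa\ge\sqrt q\,(R-\rho)>0$ and $\|\chi\|\le C\Delta_0/(1-R)$.

The inequality $\langle\hat g,\hat v\rangle\le0$ of Lemma 3(c) now gives $\kappa\|\hat g\|\le\|\chi\|$, and hence $\|\hat v\|\le2\|\chi\|$. The second inequality of Lemma 3(c) yields

$$\hat\psi\le\frac{C\Delta_0}{(1-R)(R-\rho)}.\tag{14}$$

By Lemma 3(b), $\xi_{j+1}=Q\xi_j+\epsilon_j$ with $\|\epsilon_j\|\le C\psi(u_j)$. Split this equation as in Lemma 4. Because $\xi_j\to0$, the two components are

$$\xi_j^0=-\sum_{i\ge j}\epsilon_i^0,\qquad\xi_j^1=Q^j\xi_0^1+\sum_{i<j}Q^{j-1-i}\epsilon_i^1.$$

On $\mathcal E_1$ we have $\sum_jR^{-j}\|Q^j\|\le2/(R-\rho)^2$. Hence

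$$\sum_jR^{-j}\Delta_j\le\frac{C\hat\psi}{1-R}+\frac{C(\Delta_0+\hat\psi)}{(R-\rho)^2}.$$

Insert (14), and apply the result to the trajectory started at step $k$. This gives

$$\Sigma_k:=\sum_{j\ge0}R^{-j}\Delta_{k+j}\le\Gamma(R)\Delta_k,\qquad\Gamma(R)=\frac C{(1-R)^2(R-\rho)^3},\tag{15}$$

where we may take $C\ge1$. Consequently

$$\Sigma_{k+1}=R(\Sigma_k-\Delta_k)\le R\big(1-1/\Gamma(R)\big)\Sigma_k.$$

Since $\Delta_k\le\Sigma_k$, it follows that $\rho_\infty\le R(1-1/\Gamma(R))$. If $\rho_\infty>\rho$, letting $R\downarrow\rho_\infty$ gives a contradiction.

Thus $\rho_\infty\le\rho$, and (15) holds for every $R\in(\rho,1)$. In particular, $\Delta_k\le\Gamma(R)R^k\Delta_0$. The choice $R=\rho+(1-\rho)/(k+2)$ completes the proof. ∎

We can now state the main result.

***Theorem 1:*** Let (1) be feasible, let $0<h$ and $h\|K\|_2\le1$, and let $\mu$ satisfy (4). Let the gain be a constant $q\in(0,1)$. From every initial state, $(c_k,w_k)$ converges to $(u^*,0)$ for some $u^*=(x^*,y^*)\in S$. The point $x^*$ solves (1), and

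$$\|v_k-u^*\|_2\le C(k+1)^3\rho(q,\mu)^k,\tag{16}$$

where $C$ depends on the problem, the parameters, and the initial state. For $q=(1-\mu)/(1+\mu)$, the factor in (16) is $\rho_*$.

*Proof:* Lemma 2(b) provides $u^*$. By Lemma 3(a), from some step on, $(c_k-u^*,w_k)$ is a trajectory of the tangent network that tends to zero. Lemmas 5 and 2(b) give (16).

It remains to prove convergence of the state in the Euclidean norm. By (7),

$$u_{k+1}-u^*=q(u_{k-1}-u^*)+o(1),$$

so $u_k\to u^*$. Then $g_k\to0$, and (6) gives $w_k\to0$ and $c_k\to u^*$. ∎

***Theorem 2:*** Let (1) be feasible, let $0<h$ and $h\|K\|_2\le1$, and choose the gains by the switching rule. From every initial state, the network either stops at an equilibrium or its output converges to some $u^*\in S$ with

$$\limsup_{k\to\infty}\|v_k-u^*\|_2^{1/k}\le\rho_*$$

for every $\mu$ satisfying (4).

*Proof:* Assume that $E_k>0$ for all $k$. A candidate that has been used has a positive score, so every stage uses the first candidate. Lemma 2 therefore applies and provides $u^*$. Also $\Delta_k>0$ by Lemma 2(c).

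Fix $R\in(\rho_*,1)$ and a candidate $q$ with $\rho(q,\mu)<R$. Choose $\ell$ such that $C(\ell+1)^3\rho(q,\mu)^\ell<R^\ell$, where $C$ is the constant of Lemma 5. We claim that there is $L\ge\ell$ such that

$$k\ge L\ \text{ and }\ q_k=\dots=q_{k+L}=q\quad\Longrightarrow\quad\Delta_{k+\ell}\le R^\ell\Delta_k.\tag{17}$$

Suppose not, and choose a violating index $k=k(L)$ for each $L$. Along a subsequence, $(c_k-u^*,w_k)/\Delta_k$ tends to a unit vector $\xi_0\in\mathcal H^2$. Let $\xi_j$ be the trajectory of the tangent network with gain $q$ that starts at $\xi_0$. By Lemma 3(a), homogeneity, and continuity,

$$(c_{k+j}-u^*,w_{k+j})/\Delta_k\to\xi_j\quad\text{for each }j.$$

In particular, $\|\xi_\ell\|\ge R^\ell$.

By Lemma 2, $\xi_j\to(a,0)$ for some $a$ with $\Phi_0(a)=a$. For large $L$, the point $u^*+\Delta_ka$ is fixed by $\Phi$, so it lies in $S$. Lemma 2(a) then gives

$$V_{k+j}(u^*+\Delta_ka)\ge\Delta_k^2\|a\|^2.$$

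Divide by $\Delta_k^2$ and pass to the limit to obtain $\|\xi_j-(a,0)\|\ge\|a\|$ for all $j$. Hence $\|a\|=0$. Lemma 5 now gives $\|\xi_\ell\|<R^\ell$, a contradiction. This proves (17).

Consider a late stage $j$. By (17) and monotonicity, every run with gain $q$ multiplies $\Delta$ by at most $R^{j-L}$. By Lemma 2(c), the score of $q$ never exceeds $C_1R^j$, where $C_1$ is independent of $j$. A candidate whose score exceeds this value is not used again in the stage.

So all but at most $j$ of the runs multiply $E$ by at most $C_1R^j$, and hence multiply $\Delta$ by at most $C_2R^j$. The other runs do not increase $\Delta$. The stage has $j^3$ steps and multiplies $\Delta$ by at most

$$(C_2R^j)^{j^2-j}=R^{j^3(1-o(1))}.$$

Its length is a vanishing fraction of the elapsed time, so $\limsup\Delta_k^{1/k}\le R$. Let $R\downarrow\rho_*$ and apply Lemma 2(b). ∎

*Remark 2:* Let $\mu<1$ be the smallest positive singular value of $hK_{\mathcal F}$. Suppose that $\eta\operatorname{dist}(u,S)\le\|G(u)\|$ holds near some equilibrium, with distances taken in $\mathcal H$. Then $\eta\le\mu$.

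Indeed, by the Goldman–Tucker strict complementarity theorem [22], equilibria without degenerate coordinates are dense in $S$. Near such an equilibrium, $G$ is a translate of $G_1$. Reading (13) backwards gives an eigenvector with $\sin\theta=\mu$. On its real invariant plane, $\|G_1u\|=\mu\operatorname{dist}(u,\ker G_1)$.

In [11], restarted Halpern PDHG gains a factor $e$ every $2e/\eta$ steps, and reflection halves this period. Thus the guaranteed exponent is $\eta/e$, whereas $-\log\rho_*=\operatorname{artanh}\mu>\eta$.

*Example 1:* Minimize $|\varepsilon x_1|+|x_2/2|$ subject to $x_1\ge0$, with $0<\varepsilon<1$ and $h=1$. The equilibria have $x=0$, $y_1\in[0,1]$, and $y_2=0$. So $K_{\mathcal F}=(0,\frac12)^T$, and the gain $q=1/3$ gives the factor $1/\sqrt3$ for every $\varepsilon$.

At $x=0$, $y=(-t,0)$ with small $t>0$, the distance to $S$ is $t$, while $\|G(u)\|=\varepsilon t$. Hence $\eta\le\varepsilon$ near the equilibrium at the origin, and the ratio $\mu/\eta$ is unbounded as $\varepsilon\to0$.

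## IV. Optimality of the Convergence Factor

Let $\mathcal P_\mu$ be the class of feasible problems (1) with $\|K\|_2\le1$ for which $K_{\mathcal F}$ has no singular value in $(0,\mu)$. With $h=1$, Theorem 1 gives the factor $\rho_*$ on this whole class.

A *span method* starts with $f$ and the two components of a point $u_0$. It may form linear combinations of primal vectors or of dual vectors, with arbitrary coefficients, and it may apply $P_X$ and $P_Y$. It may multiply by $K$ and $K^T$ in any order. Only these products are counted.

A *fixed-weight network* is a span method with the following properties.

- It has finitely many state vectors, initialized as fixed multiples of the components of $u_0$.
- Every step repeats the same operations, including one product with $K$ and one with $K^T$.
- Its scalar coefficients do not depend on the data.
- If $u_0\in S$, its output is always $u_0$.

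Network (6) with $h=1$, constant gain, and $(c_0,w_0)=(u_0,0)$ is of this kind.

The polynomial approach to lower bounds is classical [23]. The exact bounds in [13], [14] count evaluations of both partial gradients at a common point. In (5) the second product uses the result of the first, which doubles the attainable polynomial degree. We handle this by bounding a determinant.

*Lemma 6:* Let $a_1=(1,0)^T$ and $a_2=(0,1)^T$. For $j=3,\dots,J+2$, let $a_j(s)$ be $s$ times a real linear combination of $a_1,\dots,a_{j-1}$. If $a$ and $a'$ are linear combinations of the $a_j$, then $\det(a,a')$ has degree at most $J$ in $s$.

*Proof:* The matrix $U=(a_1,\dots,a_{J+2})$ satisfies $U(I-sN)=(I_2\ \ 0)$ for a constant strictly upper triangular matrix $N$. So $U$ consists of two rows of $(I-sN)^{-1}$.

Since $\det(I-sN)=1$, Jacobi's identity shows that each $2\times2$ minor of $U$ is, up to sign, a $J\times J$ minor of $I-sN$. Such a minor has degree at most $J$. By bilinearity, $\det(a,a')$ is a linear combination of these minors. ∎

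Put $q=\rho_*^2$ and $s(\phi)=|1-qe^{i\phi}|/(1+q)\in[\mu,1]$. The function $\mu/s(\phi)^2$ is the Poisson kernel of the unit disk at the point $q$. Let $\omega$ be the image under $s(\cdot)$ of the probability measure $\mu\,d\phi/(2\pi s(\phi)^2)$. The next lemma is a form of the Bernstein–Walsh inequality.

*Lemma 7:* If $P$ is an even polynomial of degree at most $2k$ with $P(0)=1$, then $\int\log|P|\,d\omega\ge k\log q$.

*Proof:* Write $P(s)=\tilde P(s^2)$. The function

$$\zeta^k\tilde P\big((1-q\zeta)(1-q/\zeta)/(1+q)^2\big)$$

is a polynomial in $\zeta$. It equals $q^k$ at $\zeta=q$, and its modulus at $e^{i\phi}$ is $|P(s(\phi))|$. The logarithm of its modulus is subharmonic, which gives the claim. ∎

***Theorem 3:*** Let $\mu\in(0,1)$.

(a) For each $k\ge1$, there are a problem in $\mathcal P_\mu$ with $n=2k+2$ and a unique equilibrium $u^*$, and a point $u_0\ne u^*$, with the following property. Every span method that uses at most $2k$ products returns a point $u$ with

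$$\|u-u^*\|_2\ge\rho_*^{k+1}\|u_0-u^*\|_2.$$

(b) For every fixed-weight network, there are a problem in $\mathcal P_\mu$ and a starting point such that the Euclidean distance $\delta_k$ from the $k$th output to $S$ satisfies $\limsup\delta_k^{1/k}\ge\rho_*$.

(c) For no $\gamma>0$ does a single fixed-weight network have factor at most $e^{-\gamma\mu}$ on $\mathcal P_\mu$ for all $\mu\in(0,1)$.

*Proof:* (a) Take the Gauss quadrature for $\omega$ in the variable $s^2$, with $k+1$ nodes $s_i\in(\mu,1)$ and weights $\omega_i>0$. It is exact for even polynomials of degree at most $4k+2$.

For a polynomial vector $a(s)\in R^2$, let $[a]\in R^{2k+2}$ have the blocks $\tau\sqrt{\omega_i}\,a(s_i)$. Take $X=R^n$, no inequality constraints, and

$$B=\operatorname{diag}(s_iI_2),\qquad b=[sa_1],\qquad D=[sa_2]^T,\qquad d=1.$$

For small $\tau>0$ we have $\|K\|_2\le1$. Write $y=(y_1,z)$. The unique equilibrium is $x^*=[a_1]$, $y_1^*=-1$, $z^*=[a_2]$. So $K_{\mathcal F}=B$, and the problem lies in $\mathcal P_\mu$. Start from $x=0$, $y=(-1,0)$. Then $\|u_0-u^*\|_2^2=2\tau^2$.

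The projections affect only $y_1$. Moreover,

$$K[a]=(D[a],[sa]),\qquad K^T(y_1,[a])=y_1[sa_2]+[sa].$$

By induction, every primal vector and every $z$-part has the form $[a]$. Here $a$ is a linear combination of $sa_1$, $sa_2$, and at most $2k$ further vectors generated as in Lemma 6. All these polynomial vectors vanish at $s=0$ and have degree at most $2k+1$. Primal vectors have an even first entry and an odd second entry, and $z$-parts have the opposite parities.

Write $x^*-x=[a]$ and $z^*-z=[a']$. Then $P=\det(a,a')$ is even and $P(0)=1$. By Lemma 6, its degree is at most $2k+2$. Exactness of the quadrature, Hadamard's inequality, Jensen's inequality, and Lemma 7 give

$$\|u-u^*\|_2^2\ge\tau^2\!\int\!\big(\|a\|_2^2+\|a'\|_2^2\big)d\omega\ge2\tau^2\!\int|P|\,d\omega\ge2\tau^2q^{k+1}.$$

(b) Take $n=1$, $X=R$, $D=0$, $d=0$, and the single constraint $sx=0$ with multiplier $z$. For $s\in[\mu,1]$ this problem lies in $\mathcal P_\mu$. The network acts linearly on $(x,z)$, so its $k$th output is $R_k(s)(x_0,z_0)^T$ for a $2\times2$ polynomial matrix $R_k$.

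For $s=0$ every pair $(x_0,z_0)$ is an equilibrium, so $R_k(0)=I$. The rows of $R_k$ have the parities described in (a). By Lemma 6, $\det R_k$ is therefore even and has degree at most $2k$. Since $\|R_k\|_2^2\ge|\det R_k|$, Lemma 7 gives

$$\int\frac1k\log\|R_k\|_2\,d\omega\ge\log\rho_*.$$

The weights are fixed, so $\|R_k(s)\|_2\le C^k$ on $[0,1]$. Put $r(s)=\limsup\|R_k(s)\|_2^{1/k}$. The reverse Fatou lemma gives

$$\int\log r\,d\omega\ge\log\rho_*.\tag{18}$$

Hence $r(s)\ge\rho_*$ for some $s\in[\mu,1]$. One of the two starting points $(x_0,z_0)=(1,0)$ and $(0,1)$ has the factor $r(s)$.

(c) Such a network would have $r(s)\le e^{-\gamma s}$ on $(0,1)$. Then (18) would give

$$\gamma\int_0^{2\pi}\frac{d\phi}{2\pi s(\phi)}\le\frac{\operatorname{artanh}\mu}{\mu}.$$

As $\mu\to0$, the right side tends to $1$. The left side tends to infinity, because $s(\phi)\to|\sin(\phi/2)|$. ∎

*Remark 3:* Part (b) shows that the factor in Theorem 1 is optimal among fixed-weight networks. Part (c) shows that such a network must be tuned to $\mu$, a requirement that Theorem 2 removes by switching the gain. The lower bounds concern the primal–dual pair.

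For adaptive methods, (a) excludes only a better dimension-free bound, since conjugate gradient methods can terminate finitely on a fixed problem. If $u^*$ has no degenerate coordinate, the proposed network has a dimension-free bound of its own. In that case $\Phi_0=\Phi_1$, and with the matched gain Lemma 4 gives

$$\Delta_{k+j}\le(1+j/\rho_*)\rho_*^j\Delta_k$$

for all large $k$ and all $j\ge0$.

## V. Application to Image Restoration Model

In the restoration model of [1], the columns of a matrix $A_\lambda$ are regularized restorations of one image, and $\bar f$ is their mean. Fusion weights $\alpha$ and a noise vector $z$ are found from

$$\min\ \|A_\lambda\alpha-z-\bar f\|_1\quad\text{s.t.}\quad\mathbf 1^T\alpha=1,\quad z\in X_0,\tag{19}$$

where $X_0$ is a nonempty box. This is a feasible instance of (1) with $x=(\alpha,z)$, $D=(A_\lambda\ \ {-I})$, and $B=(\mathbf 1^T\ \ 0)$. Let $\alpha_k$ be the corresponding part of the output $v_k$. Theorems 1 and 2 give the following result.

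*Corollary 1:* Let $0<h$ and $h\|K\|_2\le1$, and let $\mu$ satisfy (4). With the gain $(1-\mu)/(1+\mu)$, the images $A_\lambda\alpha_k$ converge to an optimal estimate of (19) with error $O(k^3\rho_*^k)$. With the switching rule, they converge with asymptotic factor at most $\rho_*$. The optimal weights need not be unique.

## VI. Conclusion

A fixed-step network with two matrix–vector products per step converges globally on every feasible constrained L₁ estimation problem. With a matched gain, or with the switching rule, its asymptotic factor is at most $\sqrt{(1-\mu)/(1+\mu)}$, even at degenerate solutions. In the model of Section IV, no fixed-weight network has a smaller worst-case factor for the primal–dual pair. The length of the transient is not estimated here, the switching rule is designed only for the asymptotic regime, and no numerical experiments are reported.
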